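\documentclass[11pt]{amsart}

\usepackage{a4wide, amsmath, amsfonts, amssymb, amsthm}
\usepackage[hyperfootnotes=false]{hyperref}

\allowdisplaybreaks[2]
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N\mkern-2mu N}}
\newcommand{\TV}{\mathrm{TV}}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\Law}{Law}
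\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\title[Rigidity and universality of neural SDEs]{Rigidity and universality of neural stochastic differential equations under a linear growth constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  We study the pathwise limits of neural stochastic differential equations whose coefficients obey a common linear growth bound, and show that they are governed by the rank of the limiting volatility. Wherever this rank equals the state dimension, the drift and the volatility of the limit are functions of time and state. For continuous non-degenerate volatilities, this property characterizes the limits. In contrast, if there are fewer Brownian motions than state variables, the limits are exactly the It{\^o} processes of linear growth, with arbitrary path dependence. In law, all such processes are limits as soon as the state dimension is at least two. The rigidity follows from a total variation stability theorem for general It{\^o} processes, which requires non-degeneracy only of the limit and no regularity of the coefficients.
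\end{abstract}

\maketitle

\section{Introduction}

A neural stochastic differential equation (neural SDE) is an It{\^o} equation whose drift and diffusion coefficient are neural networks. Such equations are used as generative models for time series, see~\cite{TR19,KFLL21}, and as data-driven market models, see~\cite{CKT20,GSSSZ22}. The dynamics to be learned in these applications is rarely known to be Markovian. It is therefore a basic problem to determine which stochastic processes can be approximated by neural SDEs, and which cannot.

Kwossek, Pr{\"o}mel and Teichmann~\cite{KPT25} showed that standard classes of networks approximate continuous functions locally uniformly while keeping a common linear growth bound. Using the stability theorem of~\cite{KN88}, they deduced that every pathwise unique It{\^o} diffusion with continuous coefficients of linear growth is an $L^2$-limit of neural SDEs obeying such a bound. This leaves open what else is a limit. Non-Markovian targets are usually treated with lifts of growing dimension, see e.g.~\cite{AJEE19,CP26,CCHH26}. In bounded dimension, processes of Euler--Maruyama type form a meagre set by~\cite[Proposition~4.5]{KLS26}, but this does not identify their closure. Limits in law of diffusions remain Markovian if the whole sequence has uniformly bounded and uniformly elliptic coefficients, by the estimates of~\cite{KS80}, or in dimension one under a one-sided Lipschitz condition on the drifts, see~\cite{Low09}. On the other hand, Lowther~\cite[Section~2.3]{Low09} constructed planar martingale diffusions whose finite-dimensional distributions have a non-Markovian limit, and conjectured that, without bounds on the coefficients, every c{\`a}dl{\`a}g process arises in this way.

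In this paper, we show that under the linear growth constraint there are two opposite regimes, separated by the rank of the limiting volatility. Let $k$ be the dimension of the state and $d$ that of the Brownian motion. The main tool is developed in Section~\ref{sec: TV}: if It{\^o} processes converge together with their diffusion matrices, and their drifts are bounded in $L^1$, then their occupation measures converge in total variation on the set where the limit is non-degenerate (Theorem~\ref{thm: TV}). The absolute continuity of the limiting measure is classical, see~\cite{Kry80}, whereas convergence in total variation is usually derived from uniform bounds on Malliavin derivatives, see~\cite{BCP20}. No such bounds are available for neural networks. We combine instead the freezing of coefficients over short intervals, as in~\cite{FP10}, with an idea from geometric measure theory, namely that positivity improves a weak type estimate to an $L^1$-estimate. This idea goes back to~\cite{All86,DPR16}, and a quantitative version for the divergence operator is given in~\cite{BW25}.

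In Section~\ref{sec: rigidity} we deduce that the drift and the volatility of a pathwise limit are functions of time and state wherever the volatility has rank $k$, and that the networks converge to these functions (Theorem~\ref{thm: rigidity}). The networks may degenerate and their Lipschitz constants may diverge. Moreover, an It{\^o} process of linear growth with continuous volatility of rank $k$ is a limit \emph{if and only if} it solves an SDE with Borel coefficients (Theorem~\ref{thm: characterization}).

In Section~\ref{sec: universality} we prove that, for $k\geq 2$ and $d\leq k$, one degenerate direction removes this restriction. In particular, for $d<k$ the pathwise limits are \emph{exactly} the It{\^o} processes of linear growth (Theorem~\ref{thm: degenerate}). The same description holds for the limits in law for all $k\geq 2$ and $d\geq 1$ (Theorem~\ref{thm: law}). As in Lowther's example, information is stored in the fine structure of the state. The difficulty is that trajectories with different pasts must cross each other without losing this information, while the coefficients stay bounded and the volatility is nearly the prescribed one. In financial terms, local volatility models for two or more assets approximate every martingale of linear growth in law, but a non-degenerate martingale which they approximate pathwise is itself a local volatility model.

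\medskip
\noindent\textbf{Organization of the paper:} Section~\ref{sec: TV} contains the total variation estimates. Non-degenerate limits of neural SDEs are treated in Section~\ref{sec: rigidity}, and degenerate limits and limits in law in Section~\ref{sec: universality}.

\section{Total variation stability of non-degenerate It{\^o} processes}\label{sec: TV}

In this section, we compare the occupation measures of general It{\^o} processes. We first fix the notation.

\medskip

Let $T>0$ and let $W$ be a $d$-dimensional Brownian motion on a filtered probability space $(\Omega,\cF,(\cF_t)_{t\in[0,T]},\P)$ with the usual conditions. We denote by $Q$ the measure $\mathrm{d}t\otimes\P$ on the predictable $\sigma$-algebra. An \emph{It{\^o} process} is an $\R^k$-valued process
\begin{equation*}
  X_t=X_0+\int_0^t\alpha_s\dd s+\int_0^t H_s\dd W_s,\qquad t\in[0,T],
\end{equation*}
with drift $\alpha\in L^1(Q)$ and volatility $H\in L^2(Q)$. We set
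\begin{equation*}
  a:=HH^\top\qquad\text{and}\qquad D:=\{(t,\omega):\det a_t(\omega)>0\}.
\end{equation*}
The coefficients of further It{\^o} processes $X^n$ and $Y$ carry the superscripts $n$ and $Y$. Vectors and matrices have the Euclidean norm $|\cdot|$, and $\|X\|_{\cS^2}^2:=\E[\sup_{t\le T}|X_t|^2]$. For a signed measure $\mu$, we put $\|\mu\|_\TV:=\sup_{|g|\leq1}\int g\dd\mu$. Finally, $p_t$ is the density of the normal law $N(0,tI)$ on $\R^k$.

\subsection{It{\^o} processes close to a Brownian motion}

For a constant $c_k\geq 2$, let
\begin{equation*}
  \Psi(\delta):=c_k\,\delta\log(e+1/\delta),\qquad \Psi(0):=0,\qquad\Psi(\infty):=\infty.
\end{equation*}
This function is continuous, increasing and concave.

\begin{lemma}\label{lem: local}
  There is a choice of $c_k$, depending only on $k$, with the following property. Let $U=\int_0^\cdot\alpha_s\dd s+M$ be an $\R^k$-valued continuous semimartingale on $[0,1]$ in a filtration $(\cG_t)$, where $M$ is a local martingale with $M_0=0$ and $[M]=\int_0^\cdot a_s\dd s$. Set
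  \begin{equation*}
    \delta:=\E\Big[\int_0^1(|\alpha_s|+|a_s-I|)\dd s\,\Big|\,\cG_0\Big].
  \end{equation*}
  Then, for every $\cG_0\otimes\mathcal{B}([0,1]\times\R^k)$-measurable $f$ with $|f|\leq1$, almost surely
  \begin{equation*}
    \Big|\E\Big[\int_0^1f(t,U_t)\dd t\,\Big|\,\cG_0\Big]-\int_0^1\int_{\R^k}f(t,x)p_t(x)\dd x\dd t\Big|\leq\Psi(\delta).
  \end{equation*}
\end{lemma}

\begin{proof}
  In the first two steps, $f$ is deterministic and the conditional expectations are replaced by expectations. We may then assume $0<\delta<1$. The constants $c$ depend only on $k$.

  \emph{Step 1.} For $\eta\in(0,1)$, define on $[0,1]\times\R^k$
  \begin{align*}
    m_t(x)&:=\E[p_\eta(x-U_t)], & q_t(x)&:=p_{t+\eta}(x),\\
    \beta_t(x)&:=\E[\alpha_tp_\eta(x-U_t)], & R_t(x)&:=\E[(a_t-I)p_\eta(x-U_t)].
  \end{align*}
  Then $\|\beta\|_{L^1}+\|R\|_{L^1}\leq\delta$. It{\^o}'s formula for $s\mapsto p_{\eta+t-s}(x-U_s)$ gives
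  \begin{equation}\label{eq: Duhamel}
    m_t-q_t=-\sum_i\int_0^t\partial_ip_{t-s}*\beta^i_s\dd s+\frac12\sum_{i,j}\int_0^tp_{t-s}*\partial_{ij}R^{ij}_s\dd s.
  \end{equation}
  The first sum has $L^1$-norm at most $c\delta$, since $\|\nabla p_t\|_{L^1}\leq ct^{-1/2}$. For the second one, we use the parabolic Calder{\'o}n--Zygmund inequality
  \begin{equation*}
    \Leb\Big\{(t,x):\Big|\int_{-\infty}^t(p_{t-s}*\partial_{ij}g_s)(x)\dd s\Big|>\lambda\Big\}\leq\frac{c}{\lambda}\|g\|_{L^1},\qquad g\in C_c^\infty(\R^{1+k}),\ \lambda>0,
  \end{equation*}
  see~\cite{FR66} and~\cite[Chapter~I, \S5]{Ste93}. By approximation, it extends to all $g\in L^1$ whose spatial derivatives up to order two lie in $L^1$. Hence it applies to $R^{ij}$, extended by zero, and we obtain
  \begin{equation}\label{eq: weak type}
    \Leb\{|m-q|>\lambda\}\leq c\delta/\lambda,\qquad\lambda>0.
  \end{equation}

  \emph{Step 2.} The integrals of $q^{1/2}$ and $q^{1+1/k}$ over $[0,1]\times\R^k$ are bounded uniformly in $\eta$. Thus $\Leb\{q>\lambda\}\leq c\min(\lambda^{-1/2},\lambda^{-1-1/k})$. As $m$ is non-negative and has the same integral as $q$, \eqref{eq: weak type} yields
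  \begin{align*}
    \|m-q\|_{L^1}&=2\|(q-m)^+\|_{L^1}\leq2\|\min(q,|m-q|)\|_{L^1}\\
    &\leq c\int_0^{\delta^2}\lambda^{-1/2}\dd\lambda+c\int_{\delta^2}^{\delta^{-k}}\frac{\delta}{\lambda}\dd\lambda+c\int_{\delta^{-k}}^\infty\lambda^{-1-1/k}\dd\lambda\leq\Psi(\delta),
  \end{align*}
  for a suitable $c_k$. We let $\eta\to0$ and use the lower semicontinuity of $\|\cdot\|_\TV$ under weak convergence.

  \emph{Step 3.} We return to the conditional statement. Let $\Delta_f$ be the difference of $\int_0^1f(t,U_t)\dd t$ and $\iint fp$. Let $r>0$ be rational and let $F\in\cG_0$ be contained in $\{\delta\leq r\}$. Step~2, applied under $\P(\,\cdot\,|F)$, shows that $|\E[\1_F\Delta_f]|\leq\P(F)\Psi(r)$ for deterministic $f$. By summation, this holds for $f=\sum_j\1_{F_j}f_j$, where $(F_j)\subset\cG_0$ is a finite partition and the $f_j$ are deterministic with $|f_j|\le1$. These functions are $L^1$-dense among all admissible $f$ with respect to any finite measure, so the bound holds for all $f$. Hence $|\E[\Delta_f|\cG_0]|\leq\Psi(r)$ on $\{\delta\leq r\}$, and the claim follows.
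\end{proof}

\subsection{Convergence of occupation measures}

For $Z\in L^1(Q)$, we define the weighted occupation measure of $X$ on $[0,T]\times\R^k$ by
\begin{equation*}
  \mu^X_Z(B):=\E\Big[\int_0^TZ_t\1_B(t,X_t)\dd t\Big].
\end{equation*}

\begin{theorem}\label{thm: TV}
  Let $X^n$ and $X$ be It{\^o} processes. Suppose that $X^n_t\to X_t$ in probability for every $t$, that $a^n\to a$ in $L^1(Q)$, and that $(\alpha^n)$ is bounded in $L^1(Q)$. Then
  \begin{equation*}
    \|\mu^{X^n}_Z-\mu^X_Z\|_\TV\to0
  \end{equation*}
  for every $Z\in L^1(Q)$ which vanishes outside $D$.
\end{theorem}

\begin{proof}
  \emph{Step 1.} Let $\lambda>0$, $h=T/N$ and $t_i=ih$. Consider
  \begin{equation}\label{eq: elementary}
    S=\bigcup_{i<N}(t_i,t_{i+1}]\times F_i\qquad\text{and}\qquad A=\sum_{i<N}A_i\1_{(t_i,t_{i+1}]},
  \end{equation}
  where $F_i\in\cF_{t_i}$ and $A_i\geq\lambda I$ is a symmetric $\cF_{t_i}$-measurable matrix. For an It{\^o} process $Y$, put
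  \begin{equation*}
    e(Y):=\frac1T\int\Big(\lambda^{-1}\1_S|a^Y-A|+\sqrt{h/\lambda}\,|\alpha^Y|\Big)\dd Q.
  \end{equation*}
  We claim that
  \begin{equation}\label{eq: main estimate}
    \|\mu^Y_{\1_S}-\mu^X_{\1_S}\|_\TV\leq T\Psi(e(X))+T\Psi(e(Y))+2h\sum_{i<N}\E\Big[1\wedge\frac{|Y_{t_i}-X_{t_i}|}{\sqrt{\lambda h}}\Big].
  \end{equation}
  Given a Borel function $g$ with $|g|\leq1$, apply Lemma~\ref{lem: local} to
  \begin{equation*}
    U_s=(hA_i)^{-1/2}(Y_{t_i+hs}-Y_{t_i}),\qquad f(s,y)=g\big(t_i+hs,Y_{t_i}+(hA_i)^{1/2}y\big).
  \end{equation*}
  We multiply by $h\1_{F_i}$, take expectations, sum over $i$ and use Jensen's inequality. This shows that $\int g\dd\mu^Y_{\1_S}$ differs by at most $T\Psi(e(Y))$ from
  \begin{equation*}
    \sum_{i<N}\E\Big[\1_{F_i}\int_0^h\int_{\R^k} g(t_i+s,x)\,N(Y_{t_i},sA_i)(\mathrm{d}x)\dd s\Big].
  \end{equation*}
  The same holds for $X$. Since $\|N(y,sA_i)-N(x,sA_i)\|_\TV\leq2\wedge(|x-y|/\sqrt{\lambda s})$, integration in $s$ gives~\eqref{eq: main estimate}.

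  \emph{Step 2.} The maps $Z\mapsto\mu^Y_Z$ are linear contractions. It therefore suffices to consider $Z=\1_E$, where $E\subset\{a\geq\lambda I\}$ is predictable and $\lambda>0$. Put $\tilde a:=a\1_E+\lambda I\1_{E^c}$ and let $\epsilon>0$. Along dyadic $N$, the sets $S$ in~\eqref{eq: elementary} form increasing $\sigma$-algebras which generate the predictable one, up to $Q$-null sets. Taking for $A$ a conditional expectation of $\tilde a$, we thus find $S$ and $A$ with
  \begin{equation*}
    \int_{S\triangle E}(1+|a-\lambda I|)\dd Q\leq\epsilon\qquad\text{and}\qquad\int|A-\tilde a|\dd Q\leq\epsilon.
  \end{equation*}
  In particular, $\int_S|a-A|\dd Q\leq2\epsilon$. Both $S$ and $A$ keep the form~\eqref{eq: elementary} when the partition is refined. Letting first $n\to\infty$ and then $h\to0$ in~\eqref{eq: main estimate}, with $Y=X^n$, we get
  \begin{equation*}
    \limsup_{n\to\infty}\|\mu^{X^n}_{\1_E}-\mu^X_{\1_E}\|_\TV\leq2\epsilon+2T\Psi\Big(\frac{2\epsilon}{\lambda T}\Big).
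  \end{equation*}
  It remains to let $\epsilon\to0$.
\end{proof}

As a consequence, the property of being a function of time and state passes to the limit.

\begin{corollary}\label{cor: closed}
  In the setting of Theorem~\ref{thm: TV}, let $\mu:=\mu^X_{\1_D}$. Let $g_n$ be uniformly bounded Borel functions such that $g_n(t,X^n_t)\to G_t$ weakly in $L^2(Q)$. Then there is a bounded Borel function $g$ with $G_t=g(t,X_t)$ $Q$-a.e.\ on $D$, and $g_n\to g$ weakly in $L^2(\mu)$. If the convergence to $G$ is strong, so is the convergence to $g$.
\end{corollary}

\begin{proof}
  For $Z\in L^2(Q)$ vanishing outside $D$, we have
  \begin{equation}\label{eq: swap}
    \Big|\int Z_t\big(g_n(t,X^n_t)-g_n(t,X_t)\big)\dd Q\Big|\leq\|g_n\|_\infty\|\mu^{X^n}_Z-\mu^X_Z\|_\TV\to0.
  \end{equation}
  Hence $\1_Dg_n(t,X_t)\to\1_DG$ weakly. The map $g\mapsto\1_Dg(t,X_t)$ is an isometry from $L^2(\mu)$ into $L^2(Q)$, so its range is weakly closed. This proves the first assertion. In the strong case, \eqref{eq: swap} for $g_n^2$ and $Z=\1_D$ shows that the norms converge as well.
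\end{proof}

\begin{remark}
  Suppose that $D$ has full measure. Then $\mu^{X^n}_1\to\mu^X_1$ and $\mu^{X^n}_{a^n}\to\mu^X_a$ in total variation. Taking ratios of densities, we see that the Markovian projection of~\cite{Gyo86} is stable: $\E[a^n_t|X^n_t=x]\to\E[a_t|X_t=x]$ in $\mu$-measure.

  The integration in time cannot be omitted. For $k=d=1$, let $X^n$ be $W$ stopped at its first visit to $n^{-1}\Z$ after time $T-1/n$. Theorem~\ref{thm: TV} applies with $X=W$, but $\P(X^n_T\in n^{-1}\Z)\to1$.
\end{remark}

\section{Rigidity of neural SDEs under a linear growth constraint}\label{sec: rigidity}

In this section, we study the non-degenerate limits of neural SDEs. From now on, $(\cF_t)$ is the augmented filtration of $W$, unless stated otherwise. We fix $x_0\in\R^k$ and write $\psi(x):=1+|x|$.

\begin{assumption}\label{ass: networks}
  The sets $\cN_1$ and $\cN_2$ consist of Lipschitz functions from $[0,T]\times\R^k$ to $\R^k$ and $\R^{k\times d}$, respectively, and $0\in\cN_1$. For every $C$ there is $\widetilde C$ such that each continuous $f$ with values in the respective space and $|f|\leq C\psi$ is a locally uniform limit of functions $\varphi\in\cN_i$ with $|\varphi|\leq\widetilde C\psi$.
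\end{assumption}

This is the property introduced in~\cite[Definition~2.1]{KPT25}, with a constant that depends on $f$ only through $C$. It is proven in this form for the architectures in~\cite[Section~2]{KPT25}, including shallow sigmoid and deep ReLU networks, and we assume it throughout.

\begin{definition}
  A \textup{constrained sequence} is a sequence of solutions to neural SDEs
  \begin{equation*}
    X^n_t=x_0+\int_0^tb_n(s,X^n_s)\dd s+\int_0^t\sigma_n(s,X^n_s)\dd W_s,\qquad b_n\in\cN_1,\ \sigma_n\in\cN_2,
  \end{equation*}
  such that $|b_n|+|\sigma_n|\leq C\psi$ with $C$ independent of $n$. A process is \textup{attainable} if it is the $\cS^2$-limit of a constrained sequence. An It{\^o} process has \textup{linear growth} if $X_0=x_0$ and $|\alpha|+|H|\leq C\psi(X)$ $Q$-a.e.\ for some constant $C$.
\end{definition}

For an It{\^o} process of linear growth, all moments of $\sup_t|X_t|$ are bounded in terms of $C$, $T$ and $x_0$. We begin with a necessary and a sufficient condition for attainability. The first is an elementary case of the convergence of semimartingale decompositions, cf.~\cite{BP90}.

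\begin{lemma}\label{lem: necessary}
  The $\cS^2$-limit $X$ of a constrained sequence is an It{\^o} process of linear growth. Moreover, $\alpha^n\to\alpha$ weakly and $H^n\to H$ strongly in $L^2(Q)$.
\end{lemma}

\begin{proof}
  The sequence $(\alpha^n,H^n)$ is bounded in $L^2(Q)$. Every weak limit point $(\alpha,H)$ gives an It{\^o} decomposition of $X$, so the limit point is unique. The growth bound follows from the weak lower semicontinuity of $\int_E(|\alpha|+|H|)\dd Q$ for predictable sets $E$. Finally, if $Y$ is an It{\^o} process of linear growth and $\|Y-X\|_{\cS^2}\le\epsilon$, It{\^o}'s formula for $|Y-X|^2$ gives
  \begin{equation}\label{eq: volatility}
    \|H^Y-H\|_{L^2(Q)}^2\leq\epsilon^2+2\sqrt T\,\epsilon\,\|\alpha^Y-\alpha\|_{L^2(Q)}.
  \end{equation}
  We apply this to $Y=X^n$.
\end{proof}

A \emph{Lipschitz pair} is a pair $(b,\sigma)$ of bounded Borel coefficients which are Lipschitz continuous in $x$, uniformly in $t$.

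\begin{lemma}\label{lem: sufficient}
  Let $X$ be a continuous process and $C>0$. Suppose that for every $\epsilon>0$ there is a Lipschitz pair whose solution $Y$, started at $x_0$, satisfies with probability at least $1-\epsilon$
  \begin{equation*}
    \sup_{t\leq T}|Y_t-X_t|\leq\epsilon\qquad\text{and}\qquad(|b|+|\sigma|)(t,Y_t)\leq C\psi(Y_t),\quad t<T.
  \end{equation*}
  Then $X$ is attainable, with growth constant $2\widetilde C$. If always $b=0$, one can take $b_n=0$.
\end{lemma}

\begin{proof}
  Project $b(t,x)$ and $\sigma(t,x)$ onto the centered balls of radius $C\psi(x)$. This gives a Lipschitz pair and, by pathwise uniqueness, does not change $Y$ on the given event. Next, mollify the coefficients in time. The growth bound and the Lipschitz constant in $x$ are preserved, and the solutions converge by Gr{\"o}nwall's inequality. The coefficients are now continuous, and we approximate them according to Assumption~\ref{ass: networks}. Locally uniform convergence, a common linear growth bound and pathwise uniqueness for the limit imply $\cS^2$-convergence of the solutions, see~\cite[Theorem~A]{KN88} and~\cite[Lemma~3.3]{KPT25}. We obtain a constrained sequence converging to $X$ uniformly in probability. By the uniform bound on fourth moments, it converges in $\cS^2$.
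\end{proof}

\subsection{Non-degenerate limits are diffusions}

The following theorem is a converse to the universal approximation result of~\cite{KPT25}.

\begin{theorem}\label{thm: rigidity}
  Let $X$ be the $\cS^2$-limit of a constrained sequence, and let $\mu=\mu^X_{\1_D}$.
  \begin{enumerate}
    \item[(i)] There are Borel functions $b$ and $\sigma$ of at most linear growth such that
    \begin{equation*}
      \alpha_t=b(t,X_t)\quad\text{and}\quad H_t=\sigma(t,X_t)\qquad Q\text{-a.e.\ on }D.
    \end{equation*}
    Moreover, $b_n/\psi\to b/\psi$ weakly and $\sigma_n/\psi\to\sigma/\psi$ strongly in $L^2(\mu)$.
    \item[(ii)] If $D$ has full measure, then $X$ has the Markov property at almost every time, and
    \begin{equation*}
      \int_0^T\|\Law(X^n_t)-\Law(X_t)\|_\TV\dd t\to0.
    \end{equation*}
  \end{enumerate}
\end{theorem}

\begin{proof}
  By Lemma~\ref{lem: necessary}, the assumptions of Theorem~\ref{thm: TV} hold. Furthermore, $\alpha^n/\psi(X^n)\to\alpha/\psi(X)$ weakly and $H^n/\psi(X^n)\to H/\psi(X)$ strongly in $L^2(Q)$. Hence (i) is Corollary~\ref{cor: closed} for the components of $b_n/\psi$ and $\sigma_n/\psi$.

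  The convergence in (ii) is Theorem~\ref{thm: TV} with $Z=1$. Let $s_1<\dots<s_m$ and let $\varphi$ be bounded and continuous. Since $X^n$ is a Markov process,
  \begin{equation*}
    \1_{\{t<s_1\}}\E[\varphi(X^n_{s_1},\dots,X^n_{s_m})|\cF_t]=g_n(t,X^n_t)
  \end{equation*}
  for uniformly bounded Borel functions $g_n$, and the left-hand side converges in $L^2(Q)$. By Corollary~\ref{cor: closed}, $\E[\varphi(X_{s_1},\dots,X_{s_m})|\cF_t]$ is a function of $X_t$ for almost every $t<s_1$. Using rational times and a countable determining family of functions $\varphi$, we obtain the Markov property.
\end{proof}

\begin{remark}\label{rem: martingales}
  Without drift, no growth constraint is needed. Let $X^n=x_0+\int_0^\cdot\sigma_n(s,X^n_s)\dd W_s$ be square-integrable martingales, with arbitrary Borel functions $\sigma_n$, and let $X^n\to X$ in $\cS^2$. Then $H^n\to H$ by the It{\^o} isometry. Corollary~\ref{cor: closed} for $\sigma_n/(1+|\sigma_n|)$ shows that $H_t$ is a function of $(t,X_t)$ on $D$.
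\end{remark}

\subsection{Characterization for continuous volatilities}

If the volatility has continuous paths, the necessary condition above is also sufficient. We assume neither continuity of the functions $b$ and $\sigma$ nor uniqueness for the associated SDE.

\begin{theorem}\label{thm: characterization}
  Let $X$ be an It{\^o} process of linear growth such that, almost surely, $t\mapsto H_t$ is continuous and $\det a_t>0$ for all $t\in[0,T]$. Then $X$ is attainable if and only if there are Borel functions $b$ and $\sigma$ such that
  \begin{equation*}
    X_t=x_0+\int_0^tb(s,X_s)\dd s+\int_0^t\sigma(s,X_s)\dd W_s,\qquad t\in[0,T].
  \end{equation*}
\end{theorem}

\begin{proof}
  Necessity follows from Theorem~\ref{thm: rigidity}. For sufficiency, we may assume $|b|+|\sigma|\leq C\psi$ everywhere, by setting both functions to zero where this fails. Fix $\epsilon>0$ and choose $T'<T$ with $\P(\sup_{t\geq T'}|X_t-X_{T'}|>\epsilon)<\epsilon$.

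  \emph{Step 1.} For $0<r<1\wedge\sqrt{T-T'}$ and $t\leq T'$, let $\sigma^{(r)}(t,x)$ be the mean of $\sigma$ over $[t+r^2/2,t+r^2]\times B_r(x)$. This is a continuous function. We show that
  \begin{equation}\label{eq: averages}
    \sup_{t\leq T'}|\sigma^{(r)}(t,X_t)-H_t|\to0\quad\text{in probability as }r\to0.
  \end{equation}
  Put
  \begin{equation*}
    R_r:=rC\sup_{t\le T}\psi(X_t)+\sup_{|u-v|\leq r^2}(|H_u-H_v|+|a_u-a_v|),\qquad R_r^*:=\sup_{t\le T}\E[R_r|\cF_t].
  \end{equation*}
  By dominated convergence and Doob's inequality, $R_r^*\to0$ in $L^2$. For fixed $t$, apply Lemma~\ref{lem: local} to
  \begin{equation*}
    U_s=r^{-1}a_t^{-1/2}(X_{t+r^2s}-X_t),\qquad f(s,y)=1\wedge|\sigma(t+r^2s,X_t+ra_t^{1/2}y)-H_t|.
  \end{equation*}
  The paths of $X$, $a$ and $a^{-1}$ are bounded. We write $L$ for finite random variables which depend on these bounds, but not on $t$ or $r$. Since $f(s,U_s)\leq R_r$ for almost every $s$, the lemma gives $\iint fp\leq R_r^*+\Psi(LR_r^*)$. The set $[1/2,1]\times a_t^{-1/2}B_1(0)$ has measure at least $1/L$. On this set, $p\geq1/L$, and the untruncated difference in the definition of $f$ is at most $Lf$. Therefore,
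  \begin{equation*}
    |\sigma^{(r)}(t,X_t)-H_t|\leq L\big(R_r^*+\Psi(LR_r^*)\big).
  \end{equation*}
  Almost surely this holds for all rational $t\le T'$, and then for all $t\leq T'$ by continuity. This proves~\eqref{eq: averages}.

  \emph{Step 2.} Choose $r_j\to0$ such that the convergence in~\eqref{eq: averages} is almost sure. By inner regularity, $(X,H)|_{[0,T']}$ belongs with probability greater than $1-\epsilon$ to a compact set $\cK$ of continuous paths $(y,g)$ satisfying
  \begin{equation*}
    g_t=\lim_{j\to\infty}\sigma^{(r_j)}(t,y_t),\qquad\rank g_t=k,\qquad|g_t|\leq C\psi(y_t),\qquad t\leq T'.
  \end{equation*}
  The compact set $\{(t,y_t,g_t):(y,g)\in\cK,\ t\leq T'\}$ is the graph of $\lim_j\sigma^{(r_j)}$ over a compact set $K\subset[0,T']\times\R^k$. This function is thus continuous on $K$. We extend it to a continuous, compactly supported function $\tilde\sigma$ with $|\tilde\sigma|\leq C\psi$. Almost surely, $H_t=\tilde\sigma(t,X_t)$ whenever $(t,X_t)\in K$.

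  Since $\tilde\sigma$ has rank $k$ near $K$, there is a Lipschitz function $\kappa$ with values in $[0,1]$ which vanishes on a relatively open neighborhood $O$ of $K$ and equals $1$ wherever $\rank\tilde\sigma<k$. Then $\hat a:=\tilde\sigma\tilde\sigma^\top+\kappa^2I$ is bounded, uniformly continuous and uniformly positive definite. With $\tilde b:=b\1_K$ and an independent $k$-dimensional Brownian motion $B$, consider on $[0,T']$
  \begin{equation}\label{eq: auxiliary}
    \mathrm{d}Y_t=\tilde b(t,Y_t)\dd t+\tilde\sigma(t,Y_t)\dd W_t+\kappa(t,Y_t)\dd B_t,\qquad Y_0=x_0.
  \end{equation}
  Mollification gives Lipschitz pairs $(\tilde b_n,\tilde\sigma_n)$ with $|\tilde b_n|+|\tilde\sigma_n|\leq4C\psi$ such that $\tilde b_n\to\tilde b$ boundedly almost everywhere and $\tilde\sigma_n\to\tilde\sigma$ uniformly. Let $Y^n$ solve~\eqref{eq: auxiliary} with coefficients $(\tilde b_n,\tilde\sigma_n,\kappa)$.

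  \emph{Step 3.} The martingale problem with diffusion matrix $\hat a$ and any bounded Borel drift is well posed. Its solution is weakly continuous under uniform convergence of such diffusion matrices and bounded almost everywhere convergence of the drifts, see~\cite[Theorem~7.2.1 and Section~11.3]{SV06}. For a deterministic $\R^d$-valued step function $\theta$, let $P^\theta$ be the solution with drift $\tilde b+\tilde\sigma\theta$, and let $\mathcal{E}_\theta(w):=\exp(\int_0^{T'}\theta^\top\dd w-\frac12\int_0^{T'}|\theta|^2\dd t)$. By Girsanov's theorem, every weak solution of~\eqref{eq: auxiliary} satisfies
  \begin{equation*}
    \E[F(Y)\mathcal{E}_\theta(W)]=\int F\dd P^\theta=\lim_{n\to\infty}\E[F(Y^n)\mathcal{E}_\theta(W)]
  \end{equation*}
  for bounded continuous $F$. The functions $\mathcal{E}_\theta$ are continuous and total in $L^2$ of the Wiener measure. Hence the law $\Pi$ of $(Y,W)$ is unique, and the tight sequence $(Y^n,W)$ converges in law to $\Pi$. The same uniqueness holds for every initial time and state.

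  \emph{Step 4.} The process $X$ solves~\eqref{eq: auxiliary} until $(t,X_t)$ first leaves $K$. Continue $(X,W)$ after this time by the unique solution of the joint martingale problem, see~\cite[Theorem~6.1.2]{SV06}. The resulting law is $\Pi$. Writing $X|_{[0,T']}=\Phi(W)$ with a Borel map $\Phi$, we conclude that
  \begin{equation*}
    \Pi\big(\{(y,w):y=\Phi(w)\text{ and }(t,y_t)\in K\text{ for all }t\le T'\}\big)>1-\epsilon.
  \end{equation*}
  The second marginal of $(Y^n,W)$ does not depend on $n$, and $\Phi$ is a limit in Wiener measure of continuous maps. Thus $(Y^n,X)$ converges in law to $(y,\Phi(w))$ under $\Pi$. By the portmanteau theorem, for large $n$ and with probability greater than $1-\epsilon$, we have $\sup_{t\leq T'}|Y^n_t-X_t|<\epsilon$ and the graph of $Y^n$ lies in $O$. On this event $\kappa(t,Y^n_t)=0$, so $Y^n$ coincides with the solution for the Lipschitz pair $(\tilde b_n,\tilde\sigma_n)$. We extend this pair by zero after $T'$ and apply Lemma~\ref{lem: sufficient}.
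\end{proof}

\subsection{Quantitative approximation results in total variation}

Any pathwise error bound, such as the one in~\cite[Section~3.1]{KPT25}, yields a bound in total variation. Only the target has to be non-degenerate.

\begin{proposition}
  Let $X$ and $Y$ be It{\^o} processes of linear growth with constant $C$. Suppose that $a_t\geq\lambda I$ and $\E[|a_t-a_s|]\leq C|t-s|^\gamma$ for all $s,t$, where $\lambda>0$ and $\gamma\in(0,\frac12]$. If $\|Y-X\|_{\cS^2}\leq\epsilon\leq1$, then
  \begin{equation*}
    \int_0^T\|\Law(Y_t)-\Law(X_t)\|_\TV\dd t\leq c\,\epsilon^{\frac{2\gamma}{1+2\gamma}}\log(e+1/\epsilon),
  \end{equation*}
  where $c$ depends only on $k$, $T$, $x_0$, $C$, $\lambda$ and $\gamma$.
\end{proposition}

\begin{proof}
  By~\eqref{eq: volatility}, $\|a^Y-a\|_{L^1(Q)}\leq c\sqrt\epsilon$. Take $F_i=\Omega$ and $A_i=a_{t_i}$ in~\eqref{eq: main estimate}. The right-hand side is then at most $c\Psi(h^\gamma+\sqrt\epsilon)+c\epsilon/\sqrt h$, and we choose $h$ comparable to $\epsilon^{2/(1+2\gamma)}$.
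\end{proof}

\begin{remark}
  For $\gamma=\frac12$, which covers uniformly elliptic SDEs with Lipschitz coefficients, the exponent $\frac12$ is optimal. Indeed, let $k=d=1$, $X=W$ and $Y=\varphi(W)$ with $\varphi(x)=x+\epsilon\sin(x/\sqrt\epsilon)$. The coefficients of $Y$ are bounded uniformly in $\epsilon<1$. The distance at time $t>0$ is $\int|p_t-(p_t\circ\varphi)\varphi'|\dd x$, which is asymptotic to $\frac2\pi\sqrt\epsilon$ as $\epsilon\to0$.
\end{remark}

\section{Universal approximation property for path-dependent It{\^o} processes}\label{sec: universality}

In this section, we show that degenerate limits may depend on their past in an arbitrary way. On a short time interval, each of finitely many possible pasts will be assigned its own moving hyperplane. These hyperplanes intersect. We therefore let the trajectories pass through the intersections only during time slots which are reserved for their past.

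\subsection{Crossing without loss of information}

The first lemma shows that respecting such time slots changes a Brownian motion arbitrarily little.

\begin{lemma}\label{lem: slots}
  Let $h,\epsilon>0$ and let $J\subset(0,1)$ be a closed interval of positive length. Let $\ell_1,\dots,\ell_L$ be affine functions of $(t,v)\in\R\times\R^d$ with $\nabla_v\ell_j\neq0$ and $\ell_j(0,0)\neq0$. For every sufficiently large $N$ there is a Borel function $\theta\colon[0,h]\times\R^d\to[0,1]$, Lipschitz continuous in $v$ uniformly in $t$, with the following property. With probability greater than $1-\epsilon$, the solution to $\mathrm{d}V_t=\theta(t,V_t)\dd W_t$, $V_0=0$, satisfies $\sup_{t\leq h}|V_t-W_t|<\epsilon$ and
  \begin{equation}\label{eq: slots}
    \ell_j(t,V_t)\neq0\qquad\text{for all }j\text{ and all }t\in[0,h]\text{ with }Nt/h\notin J+\Z.
  \end{equation}
\end{lemma}

\begin{proof}
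  Normalize $|\nabla_v\ell_j|=1$, and put $\rho:=\min_j|\ell_j|$. Write $J=[u,u+2\kappa]$ and set
  \begin{equation*}
    \tau:=h/N,\qquad r:=\tau^{3/4},\qquad s_i:=(i+u)\tau,\qquad u_i:=s_i+\kappa\tau,\qquad\rho_i:=\rho(s_i,\cdot),
  \end{equation*}
  for $0\leq i<N$, and $s_N:=h$. The constants $c$ depend only on $h$, $d$, $J$ and the $\ell_j$. For $t\in[s_i,s_{i+1}]$ and large $N$, we have $|\rho(t,\cdot)-\rho_i|\leq c\tau<r$. We define
  \begin{equation*}
    \theta(t,v):=1\wedge\frac{|\rho_i(v)-2r|}{\eta_i},\qquad t\in[u_i,s_{i+1}),
  \end{equation*}
  and $\theta:=1$ at all other times. The numbers $\eta_i\in(0,r]$ are chosen successively in Step~1.

  \emph{Step 1.} We prove~\eqref{eq: slots}. On $[u_i,s_{i+1}]$, write $V_{u_i+t}=V_{u_i}+B_{A_t}$, where $A_t=\int_{u_i}^{u_i+t}\theta(s,V_s)^2\dd s$ and $B$ is a Brownian motion independent of $V_{u_i}$, on an extension of the space. The law of $(V_{u_i},B)$ does not depend on $\eta_i$. Let
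  \begin{equation*}
    \zeta(\eta):=\inf\{s\geq0:|\rho_i(V_{u_i}+B_s)-2r|\leq\eta\}.
  \end{equation*}
  By uniqueness, $V$ cannot leave the level set $\{\rho_i=2r\}$ during this interval. Hence $A_t\leq\zeta(0)$, while $A_t=t$ for $t\leq\zeta(\eta_i)$. In particular, if $\rho_i(V_{u_i})\geq2r$, then $\rho_i(V)\geq2r$ on $[u_i,s_{i+1}]$.

  Consider the event $E_i:=\{\rho_i(V_{u_i})<2r\}$. For all $v$, we have $\P(\rho_i(v+B_{\kappa\tau/5})<2r)\leq cr/\sqrt\tau=c\tau^{1/4}$. By the Markov property, $\zeta(0)$ is finite on $E_i$ for large $N$, and five applications of this bound give
  \begin{equation*}
    \P(E_i\cap\{\zeta(0)>\kappa\tau\})\leq c\tau^{5/4}.
  \end{equation*}
  Since $\zeta(\eta)\uparrow\zeta(0)$ as $\eta\downarrow0$, we can choose $\eta_i$ such that
  \begin{equation*}
    \P\big(E_i\cap\{\rho_i(V_{u_i}+B_s)\leq r\text{ for some }s\in[\zeta(\eta_i),\zeta(0)]\}\big)\leq\tau^{5/4}.
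  \end{equation*}
  On the rest of $E_i$, we have $A_t\in[\zeta(\eta_i),\zeta(0)]$ for $t\geq\kappa\tau$. Thus, outside the two exceptional events, $\rho_i(V_t)>r$ and $\rho(t,V_t)>0$ for $t\in[s_i+2\kappa\tau,s_{i+1}]$. The exceptional probabilities sum to at most $c\tau^{1/4}$. On $[0,s_0]$ we have $V=W$, and $\rho(0,0)>0$. Hence the probability of~\eqref{eq: slots} tends to one.

  \emph{Step 2.} We estimate the time during which $\theta<1$. The semimartingale $\ell_j(t,V_t)$ has constant drift and quadratic variation $\int_0^\cdot\theta^2\dd t\le h$. By Tanaka's formula, its expected local times are bounded by $c$. The occupation times formula gives
  \begin{equation*}
    \E\Big[\int_0^h\theta(t,V_t)^2\1_{\{\rho(t,V_t)\leq2\delta\}}\dd t\Big]\leq c\delta,\qquad\delta>0.
  \end{equation*}
  Let $G$ be the event that $|V_t-V_s|\leq\delta$ whenever $|t-s|\leq\tau$. As $\theta\leq1$, the Burkholder--Davis--Gundy inequality yields $\P(G^c)\leq c\tau\delta^{-4}$. If $\theta(t,V_t)<1$ for some $t\in[u_i,s_{i+1})$, then $\rho_i(V_t)\leq3r$. On $G$, and for $4r\leq\delta$, this implies $\rho(s,V_s)\leq2\delta$ throughout $[s_i,u_i)$, where $\theta=1$. Therefore,
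  \begin{equation*}
    \1_G\int_0^h\1_{\{\theta(t,V_t)<1\}}\dd t\leq\frac1\kappa\int_0^h\theta(t,V_t)^2\1_{\{\rho(t,V_t)\leq2\delta\}}\dd t.
  \end{equation*}
  Letting $N\to\infty$ and then $\delta\to0$, we find that $\E[\int_0^h(1-\theta(t,V_t))^2\dd t]\to0$. Doob's inequality completes the proof.
\end{proof}

We can now run finitely many degenerate dynamics within a single SDE, in such a way that the final state reveals both the starting point and the Brownian increment.

\begin{lemma}\label{lem: step}
  Let $k\geq2$, $d\leq k$ and $h,\epsilon>0$. Let $x_1,\dots,x_M\in\R^k$ be distinct, and let $z_m\in\R^q$, $\alpha_m\in\R^k$ and $H_m\in\R^{k\times d}$ with $\rank H_m<k$. Then there are a Lipschitz pair on $[0,h]$, a continuous map $\Lambda\colon\R^k\to\R^{q+d}$ and $\varrho>0$ with the following property. For every $m$, the solution $Y$ started at any point within distance $\varrho$ of $x_m$ satisfies, with probability greater than $1-\epsilon$,
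  \begin{equation}\label{eq: step}
    \begin{gathered}
      \sup_{t\leq h}|Y_t-x_m-\alpha_mt-H_mW_t|<\epsilon,\qquad|\Lambda(Y_h)-(z_m,W_h)|<\epsilon,\\
      \sup_{t\leq h}(|b|+|\sigma|)(t,Y_t)<|\alpha_m|+|H_m|+1.
    \end{gathered}
  \end{equation}
  If all $\alpha_m$ vanish, one can take $b=0$.
\end{lemma}

\begin{proof}
  \emph{Step 1.} We first make an arbitrarily small change of the matrices $H_m$, keeping their names. As $k\geq2$, we can make them non-zero and keep their rank below $k$. Choose unit vectors $\nu_m$ with $H_m^\top\nu_m=0$. We may further arrange that
  \begin{equation}\label{eq: generic}
    H_m^\top\nu_l\neq0\qquad\text{and}\qquad\nu_l^\top(x_m-x_l)\neq0,\qquad l\neq m.
  \end{equation}
  To this end, replace $(H_m,\nu_m)$ by $(O_mH_m,O_m\nu_m)$ with $O_m\in SO(k)$. Each expression in~\eqref{eq: generic} is a real analytic function on the connected manifold $SO(k)^M$. It does not vanish identically, because $O_l\nu_l$ ranges over the unit sphere. Hence~\eqref{eq: generic} holds for rotations arbitrarily close to the identity.

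  \emph{Step 2.} Choose disjoint closed intervals $J_1,\dots,J_M\subset(0,1)$ of positive length, and let $\epsilon'>0$. For each $m$, apply Lemma~\ref{lem: slots} to $J_m$ and
  \begin{equation*}
    \ell_{ml}(t,v):=\nu_l^\top(x_m+\alpha_mt+H_mv-x_l-\alpha_lt),\qquad l\neq m,
  \end{equation*}
  with accuracy $\epsilon'$ and a common $N$. This gives $\theta_m$ and $V^m$; if $M=1$, we take $\theta_1=1$. By inner regularity, $V^m$ lies with probability greater than $1-\epsilon'$ in a compact set $\cK_m$ of paths satisfying~\eqref{eq: slots}. The compact sets
  \begin{equation*}
    K_m:=\{(t,x_m+\alpha_mt+H_mv_t):v\in\cK_m,\ t\leq h\}
  \end{equation*}
  are pairwise disjoint. Indeed, suppose that $(t,x)\in K_m\cap K_l$ with $l\ne m$, and let $v\in\cK_m$ be a corresponding path. Then $x-x_l-\alpha_lt$ is in the range of $H_l$, so $\ell_{ml}(t,v_t)=0$ and $Nt/h\in J_m+\Z$. By symmetry $Nt/h\in J_l+\Z$, which is impossible.

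  \emph{Step 3.} Since $d\leq k$, there are injective matrices $\tilde H_m$ arbitrarily close to $H_m$. By compactness, the corresponding sets $\tilde K_m$ are still disjoint. Let $\chi_m$ be $[0,1]$-valued Lipschitz functions with disjoint compact supports and $\chi_m=1$ on $\tilde K_m$. With a left inverse $\tilde H_m^+$ and $v_m(t,x):=\tilde H_m^+(x-x_m-\alpha_mt)$, define
  \begin{gather*}
    b(t,x):=\sum_m\chi_m(t,x)\alpha_m,\qquad\sigma(t,x):=\sum_m\chi_m(t,x)\theta_m(t,v_m(t,x))\tilde H_m,\\
    \Lambda(x):=\sum_m\chi_m(h,x)\,(z_m,v_m(h,x)).
  \end{gather*}
  Then $(b,\sigma)$ is a Lipschitz pair. The process $x_m+\alpha_mt+\tilde H_mV^m_t$ solves the associated SDE as long as its graph stays in $\tilde K_m$. On $\{V^m\in\cK_m\}$, it therefore equals the solution $Y$ started at $x_m$. On this event, $\Lambda(Y_h)=(z_m,V^m_h)$ and $(|b|+|\sigma|)(t,Y_t)\leq|\alpha_m|+|\tilde H_m|$. If $\epsilon'$ and the changes of the matrices are small enough, this proves the assertion for the starting points $x_m$.

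  Finally, \eqref{eq: step} defines an open set of paths $(Y,W)$, and $Y$ depends continuously in $\cS^2$ on its starting point. This provides $\varrho$.
\end{proof}

\subsection{Pathwise approximation of degenerate It{\^o} processes}

Iterating Lemma~\ref{lem: step} leads to the counterpart of Theorem~\ref{thm: characterization}.

\begin{theorem}\label{thm: degenerate}
  Let $k\geq2$ and $d\leq k$. Every It{\^o} process of linear growth with $\det a=0$ $Q$-a.e.\ is attainable. If it is a martingale, one can take $b_n=0$. In particular, for $d<k$, a process is attainable if and only if it is an It{\^o} process of linear growth.
\end{theorem}

\begin{proof}
  \emph{Step 1.} The process $(\alpha,H)/\psi(X)$ takes values in the set
  \begin{equation*}
    \Sigma:=\{(u,G):|u|+|G|\leq C,\ \rank G<k\},
  \end{equation*}
  which is compact and star-shaped about the origin. For dyadic partitions $t_i=iT/N$, let $w_i:=(W_{t_j}-W_{t_{j-1}})_{1\leq j\leq i}$. Then $(\alpha,H)/\psi(X)$ is an $L^2(Q)$-limit, as $N\to\infty$, of processes $\sum_i(u_i,G_i)\1_{(t_i,t_{i+1}]}$ in which $(u_i,G_i)$ is a continuous $\Sigma$-valued function of $w_i$. Indeed, as the filtration is Brownian, this is true with Borel functions taking finitely many values. Their indicator functions can then be replaced by continuous $[0,1]$-valued functions with disjoint supports. If $\alpha=0$, we take $u_i=0$. Define $\bar X_0:=x_0$ and
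  \begin{equation}\label{eq: Euler}
    \bar X_t:=\bar X_{t_i}+\psi(\bar X_{t_i})\big((t-t_i)u_i+G_i(W_t-W_{t_i})\big),\qquad t\in[t_i,t_{i+1}].
  \end{equation}
  Since $\psi$ is Lipschitz continuous, Gr{\"o}nwall's inequality shows that $\bar X\to X$ in $\cS^2$. Put $\osc(y):=\max_i\sup_{t\in[t_i,t_{i+1}]}|y_t-y_{t_i}|$. Given $\epsilon\in(0,1)$, we fix $\bar X$ such that $\sup_t|\bar X_t-X_t|+\osc(\bar X)<\epsilon$ with probability greater than $1-\epsilon$. On $(t_i,t_{i+1}]$, its drift and volatility are continuous functions $\bar\alpha_i(w_i)$ and $\bar H_i(w_i)$, with $\rank\bar H_i<k$ everywhere.

  \emph{Step 2.} We prove the following by induction on $i$. For every $\delta>0$ there are a Lipschitz pair on $[0,t_i)$, with solution $Y$, and a continuous map $\Lambda\colon\R^k\to\R^{id}$ such that, with probability greater than $1-\delta$,
  \begin{equation}\label{eq: induction}
    \begin{gathered}
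      \sup_{t\leq t_i}|Y_t-\bar X_t|<\delta,\qquad|\Lambda(Y_{t_i})-w_i|<\delta,\\
      (|b|+|\sigma|)(t,Y_t)\leq C\psi(\bar X_{t_j})+k,\qquad t\in[t_j,t_{j+1}),\ j<i.
    \end{gathered}
  \end{equation}
  For $i=0$ there is nothing to prove. Take the objects for $i$ with a small accuracy $\delta'$, and let $0<s<\delta'\wedge(T/N)$. On $[t_i,t_i+s)$ we round $Y$ to the lattice $\eta\Z^k$ by means of
  \begin{equation*}
    \mathrm{d}Y^j_t=\Big(1\wedge\frac{\dist(Y^j_t,\eta\Z)}{\eta'}\Big)\dd W^1_t,\qquad j=1,\dots,k,
  \end{equation*}
  where $\eta$ and $\eta'$ are chosen below. Here $|\sigma|\leq\sqrt k$. Each coordinate stays in the closed lattice interval in which it starts. It moves as a Brownian motion until it is within $\eta'$ of an endpoint, which takes a time of mean at most $\eta^2$. Afterwards its distance from this endpoint is a non-negative martingale. Let $\xi$ be a lattice point nearest to $Y_{t_i+s}$. By the Markov and maximal inequalities,
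  \begin{equation}\label{eq: rounding}
    |\xi-Y_{t_i}|\leq\sqrt k\,\eta,\qquad\P(|Y_{t_i+s}-\xi|>\varrho)\leq\frac{k\eta^2}{s}+\frac{k^{3/2}\eta'}{\varrho},\qquad\varrho>0.
  \end{equation}

  We choose the parameters in the following order. First, take $\eta$ with $\eta^2\leq\delta's$ and so small that, with probability at least $1-\delta'$, the map $\Lambda$ varies by at most $\delta'$ on the closed ball of radius $\sqrt k\,\eta$ around $Y_{t_i}$. Second, take finitely many lattice points $x_1,\dots,x_M$ which, with probability at least $1-\delta'$, include all lattice points in this ball. Third, define the coefficients on $[t_i+s,t_{i+1})$ by Lemma~\ref{lem: step}, with accuracy $\delta'$ and
  \begin{equation*}
    z_m=\Lambda(x_m),\qquad\alpha_m=\bar\alpha_i(z_m),\qquad H_m=\bar H_i(z_m).
  \end{equation*}
  This gives a new map $\Lambda'$ and a radius $\varrho$. None of these choices depends on $\eta'$, and we finally take $\eta'\leq\delta'\varrho$.

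  As $\delta'\to0$, we have $\xi\to\bar X_{t_i}$ and $\Lambda(\xi)\to w_i$ in probability. Hence $(\bar\alpha_i,\bar H_i)(\Lambda(\xi))\to(\bar\alpha_i,\bar H_i)(w_i)$ in probability. The oscillations of $Y$, $\bar X$ and $W$ on $[t_i,t_i+s]$ tend to zero. Conditioning on $\cF_{t_i+s}$ and using~\eqref{eq: rounding} and~\eqref{eq: step}, we obtain
  \begin{equation*}
    \sup_{t\leq t_{i+1}}|Y_t-\bar X_t|\to0\qquad\text{and}\qquad\Lambda'(Y_{t_{i+1}})\to w_{i+1}
  \end{equation*}
  in probability. With probability tending to one, $(|b|+|\sigma|)(t,Y_t)\leq C\psi(\bar X_{t_i})+2$ on $[t_i+s,t_{i+1})$. This completes the induction.

  \emph{Step 3.} We use~\eqref{eq: induction} with $i=N$ and $\delta=\epsilon$. With probability at least $1-2\epsilon$, we have $\sup_t|Y_t-X_t|\leq2\epsilon$ and $|\bar X_{t_j}|\leq|Y_t|+2$ on $[t_j,t_{j+1}]$, so that $(|b|+|\sigma|)(t,Y_t)\leq(3C+k)\psi(Y_t)$. Lemma~\ref{lem: sufficient} shows that $X$ is attainable. If $\alpha=0$, no drift has been used. The last assertion follows from Lemma~\ref{lem: necessary}, since $\rank a\leq d$.
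\end{proof}

\subsection{Approximation in law}

Convergence in law does not force the volatilities to converge, and a non-degenerate noise can be imitated by rapidly alternating noises of rank one. This yields a complete description of the limits in law.

\begin{theorem}\label{thm: law}
  Let $k\geq2$ and $d\geq1$. A probability measure on $C([0,T];\R^k)$ is the weak limit of the laws of a constrained sequence if and only if it is the law of an It{\^o} process of linear growth, defined on some filtered probability space with a Brownian motion of some dimension $d'$. If this process is a martingale, one can take $b_n=0$.
\end{theorem}

\begin{proof}
  \emph{Step 1.} For a constrained sequence, the triples $(X^n,\int_0^\cdot\alpha^n_s\dd s,\int_0^\cdot a^n_s\dd s)$ are tight by Kolmogorov's criterion. Let $(X,A,V)$ be a limit point. By the uniform moment bounds, $X-A$ is a martingale with quadratic variation $V$ in the filtration of the triple. Moreover,
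  \begin{equation*}
    |A_t-A_s|\leq C\int_s^t\psi(X_u)\dd u,\qquad\operatorname{tr}(V_t-V_s)\leq C^2\int_s^t\psi(X_u)^2\dd u.
  \end{equation*}
  A continuous martingale with absolutely continuous quadratic variation is a Brownian integral on an extension of the space, see~\cite[Chapter~3, Theorem~4.2]{KS91}. Thus $X$ is an It{\^o} process of linear growth.

  \emph{Step 2.} Conversely, let $X$ be such a process, driven by a $d'$-dimensional Brownian motion $B$. It is an $\cS^2$-limit of processes~\eqref{eq: Euler} with $B$ in place of $W$, where now $c_i:=(u_i,G_i)$ is merely $\cF_{t_i}$-measurable, $|u_i|+|G_i|\leq C$ and $c_0=0$. We may thus assume that $\bar X$ is close to $X$ and that $\P(\osc(\bar X)\geq1/2)$ is small.

  Let $\beta_i$ be the path of increments of $B$ on $[t_i,t_{i+1}]$. Then $\bar X$ is a continuous function of $(c_i,\beta_i)_{i\geq1}$, and $\beta_i$ is independent of $(c_1,\beta_1,\dots,\beta_{i-1},c_i)$. We sample the $c_i$ successively from their conditional laws, using independent uniform variables which are Borel functions of the unused path $\beta_0$. This preserves the law of $\bar X$ and makes $c_i$ a Borel function of $\beta_0,\dots,\beta_{i-1}$. After a further approximation in probability, these functions are continuous and obey the same bound. Hence we may assume that $\bar X=\Phi(B)$ with a continuous non-anticipative map $\Phi$, and that $\P(\osc(\bar X)\geq1)$ is small.

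  \emph{Step 3.} Let $e_0,\dots,e_{d'-1}$ be the standard basis of $\R^{d'}$ and set
  \begin{equation*}
    B^n_t:=\sqrt{d'}\int_0^te_{\lfloor ns\rfloor\bmod d'}\dd W^1_s.
  \end{equation*}
  These Gaussian martingales converge in law to $B$, so $\Phi(B^n)$ converges in law to $\bar X$. Stop $\Phi(B^n)$ when it first deviates by $1$ from its value at the preceding grid point. By the portmanteau theorem, this happens with small probability for large $n$. The stopped process is an It{\^o} process in the filtration of $W^1$, with growth constant $2\sqrt{d'}\,C$. We apply the construction of Theorem~\ref{thm: degenerate} with the Brownian motion $W^1$, add $d-1$ zero columns to the diffusion coefficient, and use Lemma~\ref{lem: sufficient}. The growth constant of the resulting networks does not depend on any of the approximations, so a diagonal sequence has the required properties. If $X$ is a martingale, all drifts in the construction can be taken to be zero.
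\end{proof}

\begin{remark}
  Let $k=d=2$, $x_0=0$ and $S_t:=\int_0^t(2+\sin W^2_{s/2})\dd W^1_s$. The martingale $(S,\eta W^2)$ is a limit in law of a constrained sequence for every $\eta\in\R$, but it is attainable if and only if $\eta=0$. Indeed, given $W^2$, the variable $S_t$ is a non-degenerate Gaussian. The law of $(S_t,W^2_t,W^2_{t/2})$ is therefore equivalent to the Lebesgue measure, and the volatility is not a function of the state. Thus non-degeneracy cannot be dropped from Theorem~\ref{thm: rigidity}, nor can pathwise convergence be replaced by convergence in law.

  Theorems~\ref{thm: degenerate} and~\ref{thm: law} fail for $k=1$. By the comparison theorem, $\E[X^n_t|X^n_s]$ is then a non-decreasing function of $X^n_s$ for $s\le t$, so every limit satisfies $\operatorname{Cov}(X_s,X_t)\geq0$. This is violated by $X_t=x_0+f(t)\operatorname{sign}(W^1_{T/2})$ if $f$ is Lipschitz continuous, vanishes on $[0,T/2]$ and takes both signs.
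\end{remark}

\begin{remark}
  Theorem~\ref{thm: rigidity} applies to every attainable process. We have not obtained a full characterization of the pathwise limits for discontinuous non-degenerate volatilities, for volatilities which alternate between the two regimes, or for degenerate volatilities when $k=1$ or $d>k$.
\end{remark}

\end{document}
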